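# When Does the Difference-of-Convex Algorithm Converge Linearly on the Quantum Conditional Entropy?

Claude

*Autonomous unpublished manuscript*

## Abstract

The conjugate of the quantum conditional entropy can be computed by the difference-of-convex algorithm (DCA), with a guaranteed error of $O(1/k)$. We show that whether the convergence is linear depends on the starting point, and we determine how. The rate is linear if and only if the initial marginal commutes with the support projection of the optimal marginals. This always holds for the maximally mixed state, and for a generic Hamiltonian it holds for every starting point. The linear rate extends to arbitrary quantum channels, with no contraction, uniqueness or rank assumption. From any other starting point the error for the conditional entropy is at least $\exp(-C\sqrt k)$. Under a genericity condition it equals $\exp(-(2+o(1))\sqrt{gk})$, where $g$ is an eigenvalue of an explicit operator.

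## 1 INTRODUCTION

Let $\Phi$ be a quantum channel from $d\times d$ to $n\times n$ matrices, and let $H$ be Hermitian. We study the convex problem

$$\min_{X\succeq0,\ \operatorname{tr}X=1}\ F(X):=\operatorname{tr}(HX)-S(X)+S(\Phi(X)),\tag{1}$$

where $S(X)=-\operatorname{tr}(X\log X)$. Linearizing the last term gives the DCA iteration

$$X^{k+1}=\frac1{Z_k}\exp\big(-H+\Phi^\dagger(\log\sigma^k)\big),\qquad\sigma^k=\Phi(X^k),\tag{2}$$

with $Z_k$ normalizing the trace. When $\Phi=\operatorname{tr}_A$ is a partial trace on a system $AB$, this is the method of Faust, Fawzi and Saunderson (2023) for the conjugate of the conditional entropy. For general $\Phi$ it is the Blahut–Arimoto algorithm of Ramakrishnan et al. (2021) for the thermodynamic capacity.

Both papers bound the error by $O(1/k)$. Faust et al. observe much faster convergence, and note that relative strong convexity is not available to explain it. Since (2) is a nonlinear power method on the marginals $\sigma^k$, one can ask of it what one asks of a power method. Is there a Perron–Frobenius theory for its solutions, and which starting points converge geometrically?

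### 1.1 Contributions

Section 3 shows that a minimizer of (1) can be singular only if $(H,\Phi)$ splits as a direct sum. The minimizer is unique and positive definite exactly when no such splitting exists.

Let $P$ be the projection onto the span of the supports of all optimal marginals. In Section 4 we prove that (2) converges linearly whenever $[\sigma^0,P]=0$. In particular, **it converges linearly from the maximally mixed state for every channel and every Hamiltonian**.

Section 5 proves the converse for the conditional entropy and finds the rate that replaces the linear one. For example, take two qubits and $H=|11\rangle\langle11|$. From $X^0=I/4$ the error is of order $((1+e^{-1})/2)^k$. From every positive definite $X^0$ whose marginal is not diagonal, however close to the minimizer, the error is

$$\exp\big(-(1+o(1))\sqrt{2k}\big).$$

We know of no earlier stretched exponential law for the DCA or for Blahut–Arimoto algorithms. For comparison, the boundary rates of Bregman methods found by Azizian et al. (2022) on polyhedral domains include geometric and polynomial ones.

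## 2 PRELIMINARIES

### 2.1 Notation and Running Assumptions

A *state* is a positive semidefinite matrix of unit trace, and $D(\rho\|\tau)=\operatorname{tr}\rho(\log\rho-\log\tau)$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the operator and trace norms. Logarithms and inverses of singular matrices are taken on their supports.

We assume $X^0\succ0$ and $\Phi(I)\succ0$. The latter can be arranged by shrinking the output space. All iterates and their images are then positive definite.

The function $F$ is continuous, and it is convex by concavity of the conditional entropy (Lieb and Ruskai, 1973). Let $F_*$ be its minimum and $\mathcal M$ its set of minimizers, and put $\delta_k=F(X^k)-F_*$. *Linear convergence* means $\delta_k\le Cq^k$ for some $C$ and some $q<1$.

### 2.2 Tools

Besides the data processing inequality, we use the standard bound

$$D(\rho\|\tau)\le\operatorname{tr}[(\rho-\tau)\tau^{-1}(\rho-\tau)]\le\|\rho-\tau\|_1^2/\lambda_{\min}(\tau)\tag{3}$$

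for states with $\tau\succ0$, and three published results.

**Recovery** (Junge et al., 2018, Remark 2.2, with the Fuchs–van de Graaf inequality). For a state $\tau\succ0$ and a channel $\Phi$, there is a channel $\mathcal R$ with $\mathcal R\Phi(\tau)=\tau$ such that every state $\rho$ satisfies
$$D(\rho\|\tau)-D(\Phi(\rho)\|\Phi(\tau))\ge\tfrac14\|\rho-\mathcal R\Phi(\rho)\|_1^2.$$

**Equality in data processing** (Petz, 1986). If states $\rho,\tau\succ0$ on $AB$ satisfy $D(\rho\|\tau)=D(\rho_B\|\tau_B)$, then $\rho^{it}\tau^{-it}=I_A\otimes\rho_B^{it}\tau_B^{-it}$ for all real $t$.

**Perron's theorem for recurrences** (Pituk, 2002). If nonzero vectors satisfy $x_{j+1}=(M+B_j)x_j$, where $M$ is a fixed matrix and $B_j\to0$, then $\|x_j\|^{1/j}$ converges to the modulus of an eigenvalue of $M$.

### 2.3 The Proximal Inequality

The next lemma is the usual estimate for the Bregman proximal point algorithm (Chen and Teboulle, 1993; Faust et al., 2023), together with a simple consequence.

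**Lemma 1.** *Let $X^*\in\mathcal M$ and $\sigma^*=\Phi(X^*)$. Then*
$$\delta_{k+1}+D(\sigma^*\|\sigma^{k+1})\le\delta_{k+1}+D(X^*\|X^{k+1})\le D(\sigma^*\|\sigma^k).\tag{4}$$
*The sequence $\delta_k$ is nonincreasing, and $\delta_k\le D(\sigma^*\|\sigma^0)/k$. There is $c_0>0$ such that $\langle x,X^kx\rangle\ge c_0$ and $\langle y,\sigma^ky\rangle\ge c_0$ for all $k$ and all unit vectors $x\in\operatorname{ran}X^*$, $y\in\operatorname{ran}\sigma^*$.*

*Proof.* By (2), every state $X$ satisfies
$$D(X\|X^{k+1})=F(X)+D(\Phi(X)\|\sigma^k)+\log Z_k.$$
Taking $X=X^{k+1}$ gives $\log Z_k\le-F(X^{k+1})$. Taking $X=X^k$ then gives monotonicity, and $X=X^*$ gives (4). Summing (4) gives the $1/k$ bound.

Let $m$ be the least nonzero eigenvalue of $\sigma^*$. Since $-\log\sigma^k\succeq0$, Jensen's inequality gives
$$-m\log\langle y,\sigma^ky\rangle\le-\operatorname{tr}(\sigma^*\log\sigma^k)\le D(\sigma^*\|\sigma^0)+S(\sigma^*).$$
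The argument for $X^k$ is the same. □

## 3 A PERRON–FROBENIUS THEORY FOR THE MINIMIZERS

**Definition 1.** An orthogonal projection $R$ on $\mathbb C^n$ *reduces* $(H,\Phi)$ if $\hat R:=\Phi^\dagger(R)$ is a projection commuting with $H$. The pair is *irreducible* if only $0$ and $I$ reduce it.

For $\Phi=\operatorname{tr}_A$ the condition is $[H,I_A\otimes R]=0$. Hence almost every $H$ is irreducible when $d_A\ge2$.

Suppose $\hat R$ is a projection, and let $V_i$ be Kraus operators of $\Phi$. Then $\sum_i(I-\hat R)V_i^\dagger RV_i(I-\hat R)=0$, so $RV_i(I-\hat R)=0$. Likewise $(I-R)V_i\hat R=0$. Thus $RV_i=V_i\hat R$, and

$$\Phi(\hat RX)=R\,\Phi(X),\qquad\Phi^\dagger(RY)=\hat R\,\Phi^\dagger(Y),\tag{5}$$

with the same identities for right multiplication.

**Theorem 1.** *Let $X\in\mathcal M$, and let $R$ be the support projection of $\Phi(X)$. Then $R$ reduces $(H,\Phi)$, and $\hat R$ is the support projection of $X$.*

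*Proof.* See Appendix A.1. □

Rubboli et al. (2026) show that maximizers of $\sigma\mapsto\operatorname{tr}\exp(-H+\beta I_A\otimes\log\sigma)$ have full rank when $0<\beta<1$. For the partial trace, Theorem 1 describes what happens at $\beta=1$, where this can fail.

Fix $X^\circ$ in the relative interior of $\mathcal M$, and put $\sigma^\circ=\Phi(X^\circ)$. Let $P$ be the support projection of $\sigma^\circ$, and let $Q=I-P$. Every minimizer is supported in $\hat P$. From now on $c_0$ is the constant of Lemma 1 for $X^*=X^\circ$, so that
$$P\sigma^kP\succeq c_0P,\qquad \hat PX^k\hat P\succeq c_0\hat P.$$

**Proposition 1.** *The set $\mathcal M$ is the intersection of the set of states with a linear space. There are $\kappa,\Delta>0$ such that every state $X$ with $p=\operatorname{tr}(\hat PX)>0$ satisfies*
$$F(X)-F_*\ge\Delta(1-p)+\kappa\,p\min_{X^*\in\mathcal M}\|\hat PX\hat P/p-X^*\|_1^2.\tag{6}$$

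*Proof.* See Appendix A.2. □

The quadratic term is in the spirit of the strong data processing inequalities of Gao and Rouzé (2022). Theorem 1 is what makes such a bound available when the minimizers are singular.

**Corollary 1.** *Problem (1) has a unique minimizer, and that minimizer is positive definite, if and only if $(H,\Phi)$ is irreducible.*

*Proof.* If the pair is irreducible, all minimizers are positive definite by Theorem 1. A line through two of them would contain a singular state, which would be a minimizer by Proposition 1. Conversely, suppose $R\ne0,I$ reduces the pair. Inequality (10) in Appendix A.2 then gives a minimizer supported in $\hat R$ or in $I-\hat R$, and both projections are singular. □

## 4 LINEAR CONVERGENCE FOR EVERY CHANNEL

### 4.1 Existing Guarantees

Ramakrishnan et al. (2021) obtain a linear rate for (2) when the relative entropy contraction coefficient of $\Phi$ is less than one. He et al. (2023) identify this type of condition with relative strong convexity. It fails for every partial trace with $d_B\ge2$.

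The sublevel set version in Faust et al. (2023, Proposition 2) also fails there when $X^0=I/d$. Indeed, $F$ is affine on the states $(I_A/d_A)\otimes\tau$, while $-S(\tau)$ is strictly convex, and the sublevel set contains a segment of such states.

For the related problem of coherent information, Han and Li (2026) prove an eventual linear rate. They assume an injective degradable channel, a strictly contractive degrading map and a positive definite optimizer. Like them, we use (3) near the optimizer. Deducing a linear rate from an error bound such as (6) goes back to Luo and Tseng (1993).

### 4.2 Main Theorem

Define
$$D_k=\min_{X^*\in\mathcal M}D(\Phi(X^*)\|\sigma^k),\qquad\chi_k=\|\log(P\sigma^kP)-P(\log\sigma^k)P\|,$$
and set $\mu=c_0\min\{\kappa,\Delta\}$. Note that $\chi_k=0$ when $\sigma^k$ commutes with $P$.

**Lemma 2.** *For every starting point and every $k$,*
$$\delta_{k+1}+D_{k+1}\le D_k,\qquad\mu(D_k-\chi_k)\le\delta_k.\tag{7}$$

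*Proof.* The first inequality follows from (4). For the second, let $p=\operatorname{tr}(\hat PX^k)\ge c_0$ and $X_P=\hat PX^k\hat P/p$. By (5), $\Phi(X_P)=P\sigma^kP/p\succeq(c_0/p)P$. Let $X^*$ be a minimizer nearest to $X_P$. Then (3) and (6) give
$$D_k-\chi_k\le D(\Phi(X^*)\|\Phi(X_P))-\log p\le\frac{p\|X^*-X_P\|_1^2+1-p}{c_0}\le\frac{\delta_k}{\mu}.\qquad\square$$

**Theorem 2.** *If $[\sigma^0,P]=0$, then for all $k\ge0$,*
$$F(X^{k+1})-F_*\le(1+\mu)^{-k}D_0.$$
*The hypothesis holds for every starting point if $(H,\Phi)$ is irreducible. It holds for every $(H,\Phi)$ if $X^0=I/d$. In the latter case $D_0\le\log d$, and $D_0\le\log d_B$ for the partial trace.*

*Proof.* If $\sigma^k$ commutes with $P$, then (5) and Theorem 1 show that $X^{k+1}$ commutes with $\hat P$. Hence $\sigma^{k+1}$ commutes with $P$. So $\chi_k=0$ for all $k$, and (7) gives $(1+\mu)D_{k+1}\le D_k$ and $\delta_{k+1}\le D_k$.

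Irreducibility gives $P=I$, and (5) shows that $\Phi(I)$ always commutes with $P$. Finally, when $X^0=I/d$, data processing gives $D_0\le D(X^\circ\|I/d)\le\log d$. For the partial trace $\sigma^0=I/d_B$, so $D_0\le\log d_B$. □

**Remark 1.** The rate necessarily depends on $H$. For $d_A=1$, $H=\operatorname{diag}(0,1/k)$ and $X^0=I/2$, the error at step $k$ is $1/((1+e)k)$.

### 4.3 The Euclidean Proximal Operator

Faust et al. (2023, Section 5.3) also apply the DCA to $F_\gamma(X)=F(X)+\frac\gamma2\|X-X_0\|_F^2$, with $\gamma>0$ and $X_0$ Hermitian, and have no linear rate for it. Theorem 1 supplies one for generic data.

**Corollary 2.** *If $(H-\gamma X_0,\Phi)$ is irreducible, the DCA for $F_\gamma$ converges linearly from every positive definite starting point.*

*Proof.* By first-order optimality, the minimizer $X^*$ also solves (1) with Hamiltonian $H-\gamma X_0+\gamma X^*$. By Theorem 1, its support projection has the form $\hat R$ and commutes with this Hamiltonian. It also commutes with $X^*$, and therefore with $H-\gamma X_0$. So $X^*\succ0$ and $\sigma^*=\Phi(X^*)\succ0$.

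Let $\delta_k$ now denote the error in $F_\gamma$. The Bregman proximal inequality gives $\delta_{k+1}+D(\sigma^*\|\sigma^{k+1})\le D(\sigma^*\|\sigma^k)$. As in Lemma 1, $\sigma^k\succeq cI$ for some $c>0$. Strong convexity and (3) give
$$\delta_k\ge\frac{\gamma}{2d}\|X^k-X^*\|_1^2\ge\frac{\gamma c}{2d}D(\sigma^*\|\sigma^k).$$
We conclude as in Theorem 2. □

## 5 STRETCHED EXPONENTIAL CONVERGENCE

In this section $\Phi=\operatorname{tr}_A$ and $P\ne I$. We identify an operator $Y$ on $B$ with $I_A\otimes Y$.

### 5.1 The Rate Operator

Let $K=X^\circ(\sigma^\circ)^{-1}$. On the space of operators $W$ on $B$ with $W=QWP$, define
$$\mathcal G(W)=\operatorname{tr}_A([H,W]K).\tag{8}$$

**Proposition 2.** *Every minimizer $X$ with support projection $P$ satisfies $X(\operatorname{tr}_AX)^{-1}=K$. The operator $\mathcal G$ is self-adjoint for the inner product $\langle W',W\rangle=\operatorname{tr}(W'^\dagger W\sigma^\circ)$, and its eigenvalues are at least $\Delta$.*

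*Proof.* See Appendix A.3. □

The quadratic form of $\mathcal G$ is the energy cost of a small rotation of $X^\circ$ out of its support.

Let $\mathcal A$ be the unital $*$-algebra on $B$ generated by the interaction terms
$$H_T=\operatorname{tr}_A((T\otimes I)H),\qquad\operatorname{tr}T=0.$$
Our genericity condition is

$$\operatorname{tr}_AH\in\mathcal A.\tag{G}$$

It holds, for example, if $\operatorname{tr}_AH=0$. It is also generic among Hamiltonians with prescribed symmetries on $B$. More precisely, let $d_A\ge2$ and let $\mathcal B$ be any unital $*$-algebra on $B$. Then (G) holds for almost every Hermitian $H\in\mathbb C^{d_A\times d_A}\otimes\mathcal B$, because two generic Hermitian elements generate $\mathcal B$.

### 5.2 The Exact Rate

**Theorem 3.** *Suppose that $[\sigma^0,P]\ne0$.*

*(a) There is $C$ such that $F(X^k)-F_*\ge\exp(-C\sqrt k)$ for all $k\ge1$.*

*(b) If (G) holds, there is an eigenvalue $g$ of $\mathcal G$ such that*
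$$\lim_{k\to\infty}\frac{\log(F(X^k)-F_*)}{\sqrt k}=-2\sqrt g.$$

*Proof.* See Appendices A.4 to A.6. □

**Corollary 3.** *For every $H$, the DCA for the conjugate of the conditional entropy converges linearly if and only if $[\sigma^0,P]=0$.*

Informally, the dominant eigenspace of $\sigma^k$ is tilted away from $\operatorname{ran}P$ by a small angle $\theta$. One iteration multiplies this angle by about $1-g/L$, where $e^{-L}$ is the size of the small eigenvalues. The interaction keeps those eigenvalues near $\theta^2$. Thus $v=\log\theta^{-2}$ increases by about $2g/v$ per step, giving $v\approx2\sqrt{gk}$. The main work in (b) is to justify $L\approx v$ when the small eigenvalues lie on several scales.

**Example 1.** Let $H=H_0\otimes|0\rangle\langle0|+H_1\otimes|1\rangle\langle1|$, where $\operatorname{tr}e^{-H_0}>\operatorname{tr}e^{-H_1}$ and $H_1-H_0$ is not a multiple of the identity. Then $P=|0\rangle\langle0|$, condition (G) holds, and $\mathcal G$ is the scalar
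$$g=\operatorname{tr}\big(e^{-H_0}(H_1-H_0)\big)\big/\operatorname{tr}e^{-H_0}.$$
The example in the introduction has $g=1/2$.

**Remark 2.** Condition (G) cannot be dropped from (b). If $d_A=1$ and $H=\operatorname{diag}(0,1)$, then $X^k\propto\exp(\log X^0-kH)$. Diagonalizing gives $k^2\delta_k\to|b|^2$, where $b$ is the off-diagonal entry of $\log X^0$.

## 6 CONCLUSION AND FURTHER COMMENTS

The maximally mixed state always gives linear convergence for (2), because it respects every direct sum decomposition of the problem. For the conditional entropy, a starting marginal that has any coherence between the optimal support and its complement loses the linear rate. A warm start should therefore be made block diagonal with respect to the conserved quantities on $B$.

Three questions remain. We have not determined which eigenvalue of $\mathcal G$ a given starting point selects, although we expect the smallest for almost all of them. We have not classified the rates when (G) fails. Finally, we have proved the converse of Theorem 2 only for partial traces.

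## A PROOFS

### A.1 Proof of Theorem 1

Let $E$ be the support projection of $X$, and let $\sigma=\Phi(X)$. Since $\operatorname{tr}(X\Phi^\dagger(I-R))=0$, we have $0\preceq\Phi^\dagger(I-R)\preceq I-E$. If $E=I$ there is nothing more to prove.

Otherwise, take any state $\omega$ supported in $I-E$. Put $q=\operatorname{tr}(\omega\Phi^\dagger(I-R))$ and $X_t=(1-t)X+t\omega$. As $t\downarrow0$,
$$S(X_t)=S(X)+t\log(1/t)+O(t).$$
Pinching by $R$, that is, deleting the off-diagonal blocks, cannot decrease entropy. Since $\sigma$ is positive definite on $\operatorname{ran}R$, this gives
$$S(\Phi(X_t))\le S(\sigma)+qt\log(1/t)+O(t).$$
Optimality of $X$ forces $q=1$. As $\omega$ was arbitrary, $\Phi^\dagger(R)=E$.

Next let $J$ be anti-Hermitian and off-diagonal with respect to $E$, and redefine $X_t=e^{tJ}Xe^{-tJ}$. Its pinching by $E$ is $X+O(t^2)$. By (5), the pinching of $\Phi(X_t)$ by $R$ is $\sigma+O(t^2)$. Fannes' continuity bound gives
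$$S(\Phi(X_t))\le S(\sigma)+O(t^2\log(1/|t|)).$$
Since $S(X_t)=S(X)$, we obtain
$$0\le F(X_t)-F_*\le t\operatorname{tr}(J[X,H])+o(|t|)$$
for both signs of $t$. So $\operatorname{tr}(J[X,H])=0$. Choosing $J$ to be the off-diagonal part of $[X,H]$ shows that this part vanishes. Thus $XH(I-E)=0$, and so $[H,E]=0$. □

### A.2 Proof of Proposition 1

The function $F$ is smooth near $X^\circ$ on the states supported in $\hat P$. Stationarity gives $H+\log X^\circ-\Phi^\dagger(\log\sigma^\circ)=F_*I$ on $\operatorname{ran}\hat P$. Hence every such state satisfies
$$F(X)-F_*=D(X\|X^\circ)-D(\Phi(X)\|\sigma^\circ).\tag{9}$$

Apply the recovery theorem on $\operatorname{ran}\hat P$ with $\tau=X^\circ$, and put $\mathcal T=\mathcal R\Phi$. Then
$$F(X)-F_*\ge\tfrac14\|X-\mathcal T(X)\|_1^2.$$
Conversely, if $\mathcal T(X)=X$, data processing for $\mathcal R$ shows that (9) vanishes. Thus $\mathcal M$ is the set of states fixed by $\mathcal T$, which proves the first claim.

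The Cesàro means of the powers of $\mathcal T$ converge to a channel $\mathcal E$ that projects onto the fixed space of $\mathcal T$. The linear map $\mathrm{id}-\mathcal E$ vanishes on the kernel of $\mathrm{id}-\mathcal T$. Therefore $\|X-\mathcal E(X)\|_1\le C\|X-\mathcal T(X)\|_1$ for some $C>0$. Since $\mathcal E(X)\in\mathcal M$, this proves (6) for $p=1$, with $\kappa=1/(4C^2)$.

Now let $R$ be any reducing projection and $X$ any state. By (5), $F$ is invariant under conjugation by the unitary $2\hat R-I$. By convexity, pinching by $\hat R$ does not increase $F$. Write the pinched state as $pX'+(1-p)X''$, with $X'$ and $X''$ states supported in $\hat R$ and $I-\hat R$. Their images under $\Phi$ also have orthogonal supports, so the two entropies of mixing cancel:
$$F(X)\ge pF(X')+(1-p)F(X'').\tag{10}$$

Take $R=P$. Let $\Delta$ be the minimum of $F-F_*$ over states supported in $I-\hat P$, or $\Delta=1$ if $P=I$. It is positive because no such state is a minimizer. Inequality (6) follows. □

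### A.3 Proof of Proposition 2

Let $X$ be a minimizer with support $P$ and marginal $\sigma$. By (9) and Petz's theorem on $\operatorname{ran}P$, we have $X^{it}(X^\circ)^{-it}=\sigma^{it}(\sigma^\circ)^{-it}$. Continuing analytically to $t=i$ gives $X^{-1}X^\circ=\sigma^{-1}\sigma^\circ$. Hence $X\sigma^{-1}=K$.

By (8),
$$\langle W',\mathcal GW\rangle=\operatorname{tr}(W'^\dagger HWX^\circ)-\operatorname{tr}\big(W'^\dagger W\operatorname{tr}_A(HX^\circ)\big).$$
Stationarity gives $\operatorname{tr}_A[H,X^\circ]=\operatorname{tr}_A[\log\sigma^\circ,X^\circ]=0$. So $\operatorname{tr}_A(HX^\circ)$ is Hermitian, and the form above is Hermitian too.

Let $X_t=e^{t(W-W^\dagger)}X^\circ e^{-t(W-W^\dagger)}$. This rotation acts only on $B$, so it preserves the conditional entropy. Expanding in $t$,
$$F(X_t)-F_*=t^2\langle W,\mathcal GW\rangle+O(t^3),\qquad\operatorname{tr}(QX_t)=t^2\langle W,W\rangle+O(t^3).$$
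Now (6) gives $\langle W,\mathcal GW\rangle\ge\Delta\langle W,W\rangle$. □

### A.4 The Motion of the Dominant Eigenspace

For the rest of the appendix, $\Phi=\operatorname{tr}_A$, $[\sigma^0,P]\ne0$, and $k$ is sufficiently large. The constants $c,C>0$ may depend on $H$ and $X^0$, and may change between occurrences. We write $M_{QP}=QMP$, and similarly for the other blocks.

Since $P\ne I$ and $X^k\succ0$, we have $\delta_k>0$. Put
$$u_k=\log(1/\delta_k),\qquad\varepsilon_k=\operatorname{tr}(Q\sigma^k),\qquad L_k=-Q(\log\sigma^k)Q.$$
Lemma 1, inequality (6) and Jensen's inequality give
$$\varepsilon_k\le C\delta_k\le C/k,\qquad L_k\succeq\log(1/\varepsilon_k)\,Q\succeq(u_k-C)Q.\tag{11}$$

We have $|\log Z_k|\le\|H\|+\log d_A$. Weyl's inequality applied to (2) therefore gives, for the ordered eigenvalues,
$$\lambda_j(X^{k+1})\ge c\,\lambda_j(I_A\otimes\sigma^k).\tag{12}$$
Since $\lambda_{\min}(\sigma^k)\ge\lambda_{\min}(X^k)$, it follows that $\|\log\sigma^k\|$ and $\|\log X^k\|$ are $O(k)$.

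By the min–max principle, $\sigma^k$ has $\operatorname{rank}P$ eigenvalues that are at least $c_0$, and its other eigenvalues are at most $\varepsilon_k$. Let $\Pi_k$ be the spectral projection for the first group. From $c_0\Pi_k\preceq\sigma^k$ we get $\|Q\Pi_k\|^2\le\varepsilon_k/c_0$. Hence $\operatorname{ran}\Pi_k=\operatorname{ran}(P+\theta_k)$ for a unique $\theta_k=Q\theta_kP$, and
$$\|Q\Pi_k\|^2\le\|\theta_k\|^2\le C\delta_k.\tag{13}$$

If $M$ commutes with $\sigma^k$, then $(Q-\theta_k)M(P+\theta_k)=0$. In blocks, this is the Riccati equation
$$M_{QP}+M_{QQ}\theta_k=\theta_kM_{PP}+\theta_kM_{PQ}\theta_k.\tag{14}$$
The same construction applied to $X^{k+1}$ gives an operator $\Theta_k$ on $AB$. It satisfies $\|\Theta_k\|^2\le C\delta_k$ and the analogue of (14).

**Lemma 3.** *We have $\theta_k\ne0$, and*
$$\chi_k\le C\|\theta_k\|^2+\|\theta_k^\dagger L_k\theta_k\|\le Ck\|\theta_k\|^2,\tag{15}$$
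$$\theta_{k+1}=\theta_k-L_k^{-1}\mathcal G\theta_k+o(\|\theta_k\|/u_k).\tag{16}$$

*Proof.* Suppose that $\sigma^{j+1}$ commutes with $P$ for some $j\ge0$. Then $X=X^{j+1}$ and $X'=(P-Q)X(P-Q)$ have the same marginal. By (2), $\log X-\log X'$ acts only on $B$. Therefore
$$D(X\|X')+D(X'\|X)=\operatorname{tr}[(X-X')(\log X-\log X')]=0.$$
So $X=X'$, and (2) shows that $\sigma^j$ commutes with $P$. By induction, no $\sigma^k$ commutes with $P$. In particular $\theta_k\ne0$.

We now drop the index $k$ and write $Y=\log\sigma$ and $\Pi^\perp=I-\Pi$.

*Proof of (15).* The map $U=(P+\theta)(P+\theta^\dagger\theta)^{-1/2}$ is an isometry from $\operatorname{ran}P$ onto $\operatorname{ran}\Pi$, with $PU=P+O(\|\theta\|^2)$. Let $\Sigma=U^\dagger\sigma U\succeq c_0P$. Since $\Pi^\perp P=-\Pi^\perp\theta$, we obtain
$$\sigma_{PP}=\Sigma+O(\|\theta\|^2),\qquad Y_{PP}=\log\Sigma+O(\|\theta\|^2)+\theta^\dagger Y\Pi^\perp\theta.$$
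Moreover $0\preceq-\theta^\dagger Y\Pi^\perp\theta\preceq\theta^\dagger L\theta$. The logarithm is Lipschitz on matrices bounded below by $c_0$, so (15) follows.

As $k\|\theta\|^2=O(1)$, this also gives $Y_{PP}=O(1)$. Finally, $Y_{QP}=Q\Pi YP-Q\Pi^\perp Y\theta=O(k\|\theta\|)$.

*Proof of (16).* Apply (14) to $Y$, apply its analogue for $X^{k+1}$ to $Y-H$, and subtract. With $\Gamma=\Theta-\theta$, the result is
$$-L\Gamma=[H,\theta]+[H,\Gamma]+\Gamma Y_{PP}+\Gamma Y_{PQ}\Theta+\theta Y_{PQ}\Gamma.$$
The last four terms are $O(\|\Gamma\|)$, because $k\|\theta\|(\|\theta\|+\|\Theta\|)=O(1)$. By (11), $\|L^{-1}\|\le2/u$. Hence $\|\Gamma\|=O(\|\theta\|/u)$, and then
$$\Gamma=-L^{-1}[H,\theta]+O(\|\theta\|/u^2).$$

Next, apply the Riccati equations to $X^{k+1}$ and $\sigma^{k+1}$ themselves. Their $QQ$ blocks are $O(\delta_k)$ and their $PQ$ blocks are $O(\sqrt{\delta_k})$. Thus
$$X^{k+1}_{QP}=\Theta X^{k+1}_{PP}+O(\delta_k\|\theta\|),\qquad\sigma^{k+1}_{QP}=\theta_{k+1}\sigma^{k+1}_{PP}+O(\delta_k\|\theta_{k+1}\|).$$
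Take the partial trace of the first identity and compare it with the second. With $K_{k+1}=X^{k+1}_{PP}(\sigma^{k+1}_{PP})^{-1}$, we get
$$\theta_{k+1}=\theta+\operatorname{tr}_A(\Gamma K_{k+1})+O\big(\delta_k(\|\theta\|+\|\theta_{k+1}\|)\big).$$
In particular $\|\theta_{k+1}\|=O(\|\theta\|)$. By Lemma 1, every limit point of $(X^k)$ is a minimizer with support exactly $P$. Proposition 2 then gives $K_k\to K$. Substituting for $\Gamma$ and using $\delta_k=e^{-u}$ proves (16). □

### A.5 Proof of Theorem 3(a)

By (11) and (16), $\|\theta_{k+1}\|/\|\theta_k\|=1+O(1/u_k)$, which tends to $1$. By (7) and (15),
$$(1+\mu)D_{k+1}\le D_k+C(k+1)\|\theta_{k+1}\|^2.$$
Hence $r_k=D_k/(k\|\theta_k\|^2)$ satisfies $r_{k+1}\le qr_k+C$ for some $q<1$, and so is bounded. Using $\delta_k\le D_{k-1}$ and (13), we obtain
$$c\|\theta_k\|^2\le\delta_k\le Ck\|\theta_k\|^2.\tag{17}$$

Put $v_k=\log\|\theta_k\|^{-2}$. Then (17) says that $v_k-\log k-C\le u_k\le v_k+C$. Since $u_k\ge\log k-C$, the sequences $u_k$ and $v_k$ are within constant factors of each other. Thus $|v_{k+1}-v_k|\le C/v_k$, and $v_k^2$ has bounded increments. We conclude that
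$$\log k-C\le v_k\le C\sqrt k,\qquad|v_{k+1}-v_k|\le C/v_k.\tag{18}$$
Together with (17), this proves (a) for large $k$. Enlarging $C$ covers the remaining indices. □

### A.6 Proof of Theorem 3(b)

By (G), $H\in\mathbb C^{d_A\times d_A}\otimes\mathcal A$. Conjugation by any unitary on $B$ that commutes with $\mathcal A$ therefore preserves $F$ and $\mathcal M$, and so fixes $P$. The double commutant theorem gives $P\in\mathcal A$.

**Lemma 4.** *The large indices can be divided into good and bad ones so that the following hold.*

*(i) Each interval $(k,k+m]$ contains at most $C(m+\sqrt k)/\log k$ bad indices.*

*(ii) If $k$ is good and $w\in\{\theta_k,\mathcal G\theta_k\}$, then $\|L_kw-v_kw\|\le C\|\theta_k\|\log k$.*

*Proof.* Put
$$\eta_k=e^{-v_k-\sqrt k},\qquad s_k=\sigma^k+\eta_kI,\qquad\tilde X_k=X^k+\eta_kI.$$
The standard inequality $X\preceq d_A\,I_A\otimes\operatorname{tr}_AX$ gives $\tilde X_k\preceq d_A\,I_A\otimes s_k$. Therefore
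$$b_k:=\log\det(d_A\,I_A\otimes s_k)-\log\det\tilde X_k\ge0.$$
Call $k$ *good* if $b_k\le\log k$.

*Counting bad indices.* Let $\varphi_k=\log\det(I_A\otimes s_k)$. By (18), $-C\sqrt k\le\varphi_k\le C$ and $\eta_{k+1}/\eta_k\to1$. Inequality (12) then gives $\log\det\tilde X_{k+1}\ge\varphi_k-C$. Thus
$$b_{k+1}\le\varphi_{k+1}-\varphi_k+C.$$
The nonnegative numbers $b_j$ consequently sum to at most $C(m+\sqrt k)$ over $(k,k+m]$. This proves (i).

*Comparison at a good index.* Let $k$ be good. The eigenvalues of $\tilde X_k^{-1/2}(d_As_k)\tilde X_k^{-1/2}$ are at least $1$, and their product is at most $k$. So
$$\tilde X_k\preceq d_As_k\preceq k\tilde X_k.$$
Define the submultiplicative norm $\|M\|_{(k)}=\|s_k^{-1/2}Ms_k^{1/2}\|$. Since $\log X^k$ commutes with $\tilde X_k$,
$$\|\log X^k\|_{(k)}\le\|s_k^{-1/2}\tilde X_k^{1/2}\|\,\|\log X^k\|\,\|\tilde X_k^{-1/2}s_k^{1/2}\|\le Ck^{3/2}.$$

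For traceless $T$, equation (2) gives $H_T=-\operatorname{tr}_A((T\otimes I)\log X^k)$. The map $M\mapsto\operatorname{tr}_A((T\otimes I)M)$ commutes with conjugation by $s_k^{1/2}$. Hence $\|H_T\|_{(k)}\le Ck^{3/2}\|T\|$. Finitely many products of the $H_T$ span $\mathcal A$, so there is a fixed $N$ with
$$\|M\|_{(k)}\le Ck^N\|M\|\qquad(M\in\mathcal A).$$

Now $M\theta_k=MQ(P+\theta_k)$, with $MQ\in\mathcal A$. Also $P+\theta_k$ maps into $\operatorname{ran}\Pi_k$, where $s_k^{-1/2}$ is bounded. By (8) and (G), each choice of $w$ is a finite sum $\sum_iM_i\theta_kM_i'$, with all $M_i,M_i'$ independent of $k$ and $M_i\in\mathcal A$. It follows that
$$\|s_k^{-1/2}w\|\le Ck^N.\tag{19}$$

*Splitting the spectrum.* Put $t=e^{-v_k}k^{-2N-2}$, so that $\eta_k\le t$. We bound $(\log\sigma^k+v_k)w$ on three spectral subspaces of $\sigma^k$.

- For eigenvalues at most $t$, (19) bounds the component of $w$ by $C(t+\eta_k)^{1/2}k^N\le C\|\theta_k\|/k$. Since $\|\log\sigma^k+v_k\|=O(k)$, the contribution is $O(\|\theta_k\|)$.
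- The other small eigenvalues lie in $(t,Cke^{-v_k}]$, by (11) and (17). There $\log\sigma^k+v_k=O(\log k)$, so the contribution is $O(\|\theta_k\|\log k)$.
- On $\operatorname{ran}\Pi_k$, the identity $w=Qw$ and (13) give $\|\Pi_kw\|\le C\|\theta_k\|^2$. The contribution is $O(v_k\|\theta_k\|^2)=O(\|\theta_k\|)$.

Since $L_kw-v_kw=-Q(\log\sigma^k+v_k)w$, this proves (ii). □

**The order of decay.** Let $k$ be good. Lemma 4(ii) with $w=\theta_k$, together with (15), (17) and (18), gives
$$\chi_k\le Cv_k\|\theta_k\|^2\le C\sqrt k\,\delta_k.$$
By (7),
$$D_k\le C\sqrt k\,\delta_k\le C\sqrt k\,(D_{k-1}-D_k).$$
Thus $D_k\le(1+c/\sqrt k)^{-1}D_{k-1}$ at good indices, while $D_k\le D_{k-1}$ at all indices. By Lemma 4(i), at least $k/4$ indices in $(k/2,k]$ are good. Hence $D_k\le e^{-c\sqrt k}$. Combining this with $\delta_k\le D_{k-1}$, (17) and (18), we obtain
$$c\sqrt k\le v_k\le C\sqrt k,\qquad u_k=v_k+O(\log k).\tag{20}$$

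**The constant.** At a good index, Lemma 4(ii) with $w=\mathcal G\theta_k$ and (11) give
$$\|L_k^{-1}\mathcal G\theta_k-\mathcal G\theta_k/v_k\|\le C\|\theta_k\|(\log k)/v_k^2.$$
By (16) and (20), therefore,
$$\theta_{k+1}=(\mathrm{id}-\mathcal G/v_k)\theta_k+e_k,\tag{21}$$
where $e_k=o(\|\theta_k\|/v_k)$ along the good indices and $e_k=O(\|\theta_k\|/v_k)$ along all indices.

Choose a large $k_0$, and define $m_j=\lceil v_{k_j}\rceil$ and $k_{j+1}=k_j+m_j$. On the block $[k_j,k_{j+1}]$, the bounds (18) and (20) give $v_k=m_j+O(1)$. So $\|\theta_k\|$ stays within a constant factor of $\|\theta_{k_j}\|$. By Lemma 4(i), the block contains only $o(m_j)$ bad indices. Iterating (21) over the block yields
$$\theta_{k_{j+1}}=(\mathrm{id}-\mathcal G/m_j)^{m_j}\theta_{k_j}+o(\|\theta_{k_j}\|)=e^{-\mathcal G}\theta_{k_j}+o(\|\theta_{k_j}\|).$$

The error term can be written as $B_j\theta_{k_j}$ with rank-one maps $B_j\to0$. Perron's theorem and Proposition 2 show that $\|\theta_{k_j}\|^{1/j}\to e^{-g}$ for an eigenvalue $g>0$ of $\mathcal G$. Consequently
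$$v_{k_j}\sim2gj,\qquad k_j=k_0+\sum_{i<j}m_i\sim gj^2.$$
Since $v_k$ changes by $O(1)$ within each block, $v_k\sim2\sqrt{gk}$. By (20), the same holds for $u_k=-\log\delta_k$. □
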